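# Partitions into crosses and the best rank-one approximation ratio of complex and real tensors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partitioning an $n\times\cdots\times n$ tensor of order $d$ into fibers shows that its spectral norm is at least $n^{-(d-1)/2}$ times its Frobenius norm. Random tensors show that this worst-case bound loses at most a factor $O(\sqrt{d\ln d})$. We prove that over the complex field it loses a factor of order at least $\sqrt d$. The proof replaces subtensors by crosses, the unions of the $d$ fibers through one entry. It determines the best rank-one approximation ratio of every complex format up to a factor $O(\sqrt{\ln d})$, and shows that the maximal geometric measure of entanglement of $d$ qubits is $d-\log_2 d+O(\log\log d)$. We also show that a set of entries has Frobenius norm bounded by a constant times the complex spectral norm precisely when boundedly many crosses cover it. Over the real field the loss is $O(\sqrt{n\ln n})$ for every $d$, and it is at least an absolute constant greater than one when $d\ge3$ and $n\notin\{1,2,4,8\}$.

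**Keywords:** tensor norm, spectral norm, nuclear norm, tensor partition, best rank-one approximation ratio

**MSC:** 15A60, 15A69, 81P40

## 1 Introduction

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and write $[n]=\{1,\dots,n\}$. A tensor $\mathcal T=(t_{\mathbf i})\in\mathbb K^{n_1\times\cdots\times n_d}$ has one entry for each index $\mathbf i\in\mathbb I=[n_1]\times\cdots\times[n_d]$. We assume that $d\ge2$ and all $n_k\ge2$, and put

$$P=\prod_{k=1}^d n_k,\qquad N=1+\sum_{k=1}^d(n_k-1).$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_F$ for the Frobenius inner product and norm, and $\mathcal T(\mathbf x_1,\dots,\mathbf x_d)$ for the multilinear form with coefficients $t_{\mathbf i}$.

**Definition 1.1.** *The spectral norm and the nuclear norm of $\mathcal T\in\mathbb K^{n_1\times\cdots\times n_d}$ are*

$$\|\mathcal T\|_\sigma=\max_{\mathbf x_k\in\mathbb K^{n_k},\ \|\mathbf x_k\|_2=1}|\mathcal T(\mathbf x_1,\dots,\mathbf x_d)|,\qquad \|\mathcal T\|_\star=\max_{\|\mathcal X\|_\sigma\le1}|\langle\mathcal T,\mathcal X\rangle|.$$

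*Both are taken over the field $\mathbb K$.*

Li [1] estimated these norms through partitions. If $\{\mathcal T_1,\dots,\mathcal T_m\}$ is a partition of $\mathcal T$ into subtensors, then

$$\max_j\|\mathcal T_j\|_\sigma\le\|\mathcal T\|_\sigma\le\Big(\sum_j\|\mathcal T_j\|_\sigma^2\Big)^{1/2},\qquad \Big(\sum_j\|\mathcal T_j\|_\star^2\Big)^{1/2}\le\|\mathcal T\|_\star\le\sum_j\|\mathcal T_j\|_\star. \tag{1}$$

Li proved (1) for regular partitions and conjectured the general case, which was established by Chen and Li [2] and by Kong [3]. Kong ends by asking how the partition should be chosen. A basic test of any choice is how well it estimates the following quantity, studied in [4–9].

**Definition 1.2.** *The best rank-one approximation ratio of $\mathbb K^{n_1\times\cdots\times n_d}$ is*

$$\phi_{\mathbb K}(n_1,\dots,n_d)=\min_{\mathcal T\ne0}\frac{\|\mathcal T\|_\sigma}{\|\mathcal T\|_F}.$$

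*For the format $n\times\cdots\times n$ of order $d$ we put $\gamma_{\mathbb K}(n,d)=n^{(d-1)/2}\phi_{\mathbb K}(n,\dots,n)$.*

A fiber is a subtensor in which only one index varies, so its spectral and Frobenius norms coincide. Applying (1) to a partition into fibers gives $\gamma_{\mathbb K}(n,d)\ge1$. For $d\ge3$, equality holds over $\mathbb R$ exactly when $n\in\{1,2,4,8\}$, and never over $\mathbb C$ when $n\ge2$ [4, 7]. A few small formats are known exactly; see [8]. In the other direction, random tensors give $\gamma_{\mathbb K}(n,d)=O(\sqrt{d\ln d})$ [9–11]. To our knowledge, no lower bound growing with $d$ was known.

**Problem 1.1.** *How much does the partition into fibers lose? In particular, does $\gamma_{\mathbb K}(n,d)$ stay bounded as $d\to\infty$?*

For $\mathbb K=\mathbb C$ and $n=2$, this asks whether the geometric measure of entanglement of $d$ qubits can come within an additive constant of $d$, a question raised by Aubrun and Szarek [12, Section 8.5].

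We show that the answer depends on the field.

- **Complex tensors.** In every format,
$$\frac{N}{eP}\le\phi_{\mathbb C}^2\le\frac{32N\ln(5d)}{P}.$$
The lower bound is new (Theorem 3.2). It gives $\gamma_{\mathbb C}(n,d)\ge\sqrt{d/(2e)}$, and so answers the question of Aubrun and Szarek in the negative.
- **The choice of pieces.** The gain comes from pieces that are not subtensors, namely crosses. Up to bounded unions and subsets, they are the only sets of entries whose Frobenius norm is controlled by the complex spectral norm (Theorem 3.3).
- **Real tensors.** For every $d$ we have $\gamma_{\mathbb R}(n,d)\le4\sqrt{n\ln(7n)}$ (Theorem 3.4). There is also an absolute constant $c>0$ such that $\gamma_{\mathbb R}(n,d)\ge1+c$ whenever $d\ge3$ and $n\notin\{1,2,4,8\}$ (Theorem 3.5).

A factor of order $\sqrt{\ln d}$ remains undetermined in the complex case. In the real case we do not determine the order of growth in $n$.

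The complex lower bound uses the classical Cauchy estimate for the derivative of a holomorphic function; the new step is to apply it to all modes at once and sum over crosses. The real upper bound uses products of anticommuting matrices. Related products appear in the construction of orthogonal tensors in [7], and they yield a bound independent of $d$ but exponential in $n$. Hildebrand [13] removed a similar factor $\sqrt{d\ln d}$ in a problem on separable states of qubits.

Section 2 collects the auxiliary facts. Section 3 contains the theorems and two examples, and Section 4 concludes.

## 2 Preliminaries

For $E\subseteq\mathbb I$, let $\mathcal T_E$ be the tensor obtained from $\mathcal T$ by setting the entries outside $E$ to zero. The distance between two indices is the number of modes in which they differ.

**Definition 2.1.** *The cross $C(\mathbf a)$ centered at $\mathbf a\in\mathbb I$ is the set of indices at distance at most one from $\mathbf a$.*

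Every cross has $N$ elements, and every index lies in exactly $N$ crosses.

**Lemma 2.1.** *The maximum of $\|\mathcal T\|_\star/\|\mathcal T\|_F$ over nonzero tensors is $1/\phi_{\mathbb K}$.*

*Proof.* We have $|\langle\mathcal T,\mathcal X\rangle|\le\|\mathcal T\|_F\|\mathcal X\|_\sigma/\phi_{\mathbb K}$, which gives the upper bound. A minimizer in Definition 1.2 attains it, because $\|\mathcal T\|_F^2\le\|\mathcal T\|_\sigma\|\mathcal T\|_\star$. □

The next lemma is standard. Put $\beta=1$ for $\mathbb K=\mathbb R$ and $\beta=2$ for $\mathbb K=\mathbb C$. A standard Gaussian variable $\xi$ in $\mathbb K$ is normalized by $\mathbb E|\xi|^2=1$.

**Lemma 2.2.** *(i) For every format of order $d\ge1$ there is a set of at most $(1+4d)^{\beta\sum_k n_k}$ tuples of unit vectors on which the maximum of $|\mathcal T(\mathbf x_1,\dots,\mathbf x_d)|$ is at least $\|\mathcal T\|_\sigma/2$, for every $\mathcal T$.*

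*(ii) If $\xi_1,\dots,\xi_L$ are standard Gaussian variables in $\mathbb K$, not necessarily independent, then*

$$\mathbb E\max_j|\xi_j|^2\le\frac4\beta\ln(2^{\beta/2}L).$$

*Proof.* The unit sphere of $\mathbb R^m$ has a $\delta$-net with at most $(1+2/\delta)^m$ points. Take $\delta=1/(2d)$ in each mode. Replacing the vectors of a maximizer by net points, one at a time, changes the value by at most $d\delta\|\mathcal T\|_\sigma$. This proves (i). Part (ii) follows from Jensen's inequality and $\mathbb E\exp(\beta|\xi_j|^2/4)=2^{\beta/2}$. □

We also use two combinatorial results. A sunflower is a family of sets whose pairwise intersections all equal one set, the kernel. The parts of the sets outside the kernel are the petals.

**Lemma 2.3.** *(i) (König) If a bipartite graph has no matching of size $m$, then fewer than $m$ vertices cover all its edges.*

*(ii) (Erdős and Rado [14]) Any family of more than $s!\,(p-1)^s$ distinct sets of size $s\ge1$ contains a sunflower of $p$ sets.*

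## 3 Main results

We begin with complex tensors. Put $c_d=(1+1/d)^d<e$.

**Lemma 3.1.** *For every $\mathcal T\in\mathbb C^{n_1\times\cdots\times n_d}$ and every $\mathbf a\in\mathbb I$,*

$$\|\mathcal T_{C(\mathbf a)}\|_F^2\le c_d\,\|\mathcal T\|_\sigma^2.$$

*Proof.* Relabel the indices so that $\mathbf a=(1,\dots,1)$. Let $\mathbf g_k\in\mathbb C^{n_k}$ be the mode-$k$ fiber through $\mathbf a$, with its first entry replaced by zero. Put $g=(\sum_k\|\mathbf g_k\|_2^2)^{1/2}$. Then

$$\|\mathcal T_{C(\mathbf a)}\|_F^2=|t_{\mathbf a}|^2+g^2.$$

The claim is clear if $g=0$. Otherwise define

$$\mathbf x_k(\zeta)=\mathbf e_1+\frac{\zeta}{g}\,\overline{\mathbf g_k},\qquad p(\zeta)=\mathcal T(\mathbf x_1(\zeta),\dots,\mathbf x_d(\zeta)).$$

By multilinearity, $p$ is a polynomial of degree at most $d$, with constant coefficient $t_{\mathbf a}$ and linear coefficient $\sum_k\|\mathbf g_k\|_2^2/g=g$. For $|\zeta|=1$, the inequality of arithmetic and geometric means gives

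$$|p(\zeta)|^2\le\|\mathcal T\|_\sigma^2\prod_{k=1}^d\Big(1+\frac{\|\mathbf g_k\|_2^2}{g^2}\Big)\le c_d\,\|\mathcal T\|_\sigma^2 .$$

The mean of $|p|^2$ over the $(d+1)$-th roots of unity is the sum of the squared moduli of the coefficients of $p$. It is therefore at least $|t_{\mathbf a}|^2+g^2$. □

Thus, at the cost of a constant, all $d$ fibers through an entry can serve as one piece of a partition.

**Theorem 3.1.** *Let $\mathcal T\in\mathbb C^{n_1\times\cdots\times n_d}$. Let $\{E_1,\dots,E_m\}$ be a partition of $\mathbb I$ in which every $E_j$ is contained in a cross, and put $\mathbf f=(\|\mathcal T_{E_1}\|_F,\dots,\|\mathcal T_{E_m}\|_F)^T$. Then*

$$c_d^{-1/2}\|\mathbf f\|_\infty\le\|\mathcal T\|_\sigma\le\|\mathbf f\|_2\le\|\mathcal T\|_\star\le c_d^{1/2}\|\mathbf f\|_1.$$

*Proof.* The first inequality follows from Lemma 3.1. The next two hold because $\|\mathbf f\|_2=\|\mathcal T\|_F$. If $\|\mathcal X\|_\sigma\le1$, then Lemma 3.1 applied to $\mathcal X$ gives

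$$|\langle\mathcal T,\mathcal X\rangle|\le\sum_j\|\mathcal T_{E_j}\|_F\|\mathcal X_{E_j}\|_F\le c_d^{1/2}\|\mathbf f\|_1 ,$$

which proves the last one. □

Crosses need not tile $\mathbb I$, but together they cover it uniformly. This is enough for Problem 1.1.

**Theorem 3.2.** *In every complex format,*

$$\frac{N}{c_dP}\le\phi_{\mathbb C}(n_1,\dots,n_d)^2\le\frac{32N\ln(5d)}{P}. \tag{2}$$

*In particular, $\gamma_{\mathbb C}(n,d)\ge\sqrt{d/(2e)}$, and every complex tensor satisfies $\|\mathcal T\|_\star\le\sqrt{eP/N}\,\|\mathcal T\|_F$.*

*Proof.* Summing Lemma 3.1 over all centers gives

$$N\|\mathcal T\|_F^2=\sum_{\mathbf a\in\mathbb I}\|\mathcal T_{C(\mathbf a)}\|_F^2\le c_dP\,\|\mathcal T\|_\sigma^2 .$$

This is the lower bound. The two consequences follow from $N\ge dn/2$ in the cubical format and from Lemma 2.1.

The upper bound is the known random estimate [9, 11], which we include for completeness. Let $\mathcal T$ have independent standard Gaussian entries in $\mathbb K$, and put $S=\sum_kn_k$, so that $4\le S\le2N$. The value of $\mathcal T$ at any tuple of unit vectors is a standard Gaussian variable. Lemma 2.2 gives

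$$\mathbb E\|\mathcal T\|_\sigma^2\le16S\ln(1+4d)+8\ln2\le16S\ln(5d).$$

Since $\mathbb E\|\mathcal T\|_F^2=P$, some nonzero realization shows that, over either field,

$$\phi_{\mathbb K}^2\le\frac{16S\ln(5d)}{P}. \tag{3}$$

The upper bound in (2) follows. □

The lower bound is constructive. The sums of squared moduli along fibers locate the cross of largest Frobenius norm. One of the $d+1$ tuples in the proof of Lemma 3.1, after normalization, then attains the bound. This takes $O(dP)$ arithmetic operations.

The geometric measure of entanglement of a complex tensor with $\|\mathcal T\|_F=1$ is $-\log_2\|\mathcal T\|_\sigma^2$ [15]. Taking all $n_k=2$ in (2) gives the following.

**Corollary 3.1.** *The maximal geometric measure of entanglement $G_d$ of $d$ qubits satisfies*

$$d-\log_2(d+1)-\log_2(32\ln(5d))\le G_d\le d-\log_2(d+1)+\log_2e .$$

The same lemma applies to symmetric tensors. The next bound matches the random upper bound of [9] for complex symmetric tensors up to a factor $O(\sqrt{\ln d})$.

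**Corollary 3.2.** *Every symmetric tensor $\mathcal T\in\mathbb C^{n\times\cdots\times n}$ of order $d$ satisfies*

$$\|\mathcal T\|_\sigma^2\ge\frac ne\binom{n+d-1}{d}^{-1}\|\mathcal T\|_F^2 .$$

*Proof.* Apply the same Haar-random unitary matrix to every mode. This preserves both norms. On symmetric tensors, restriction to $C(1,\dots,1)$ is an orthogonal projection of rank $n$. The unitary group acts irreducibly on the space of symmetric tensors, which has dimension $\binom{n+d-1}{d}$. By Schur's lemma, the expected squared norm of the restriction is $n\binom{n+d-1}{d}^{-1}\|\mathcal T\|_F^2$. Now apply Lemma 3.1. □

We next show that Lemma 3.1 describes essentially all the available pieces. For a nonempty set $E\subseteq\mathbb I$, let $\chi(E)$ be the least number of crosses that cover $E$, and let

$$\kappa(E)=\max_{0\ne\mathcal T\in\mathbb C^{n_1\times\cdots\times n_d}}\frac{\|\mathcal T_E\|_F^2}{\|\mathcal T\|_\sigma^2}\ \ge 1.$$

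**Theorem 3.3.** *There is an absolute constant $K$ such that, in every format and for every nonempty $E$,*

$$\kappa(E)/e\le\chi(E)\le\exp\big(K\ln^2(2\kappa(E))\big).$$

*Proof.* The first inequality follows from Lemma 3.1. For the second, put

$$m=\lfloor\kappa(E)\rfloor+1,\qquad r=\lceil\log_2(2m)\rceil,\qquad L=2m\,(r+1)!\,(2m)^r .$$

Since $\ln L=O(\ln^2m)$, it suffices to show that $\chi(E)\le L^2$.

For $S\subseteq[d]$, regard an index as an edge of a bipartite graph, joining its restriction to $S$ with its restriction to $S^c$. Then

$$E\text{ contains no matching of size }m,\text{ for any }S. \tag{4}$$

Indeed, the indicator tensor of such a matching flattens to a partial permutation matrix. Its spectral norm is at most one, while its squared Frobenius norm is $m>\kappa(E)$.

Suppose that $\chi(E)>L^2$. We choose $L$ points of $E$ successively. At each step we avoid the crosses centered at earlier points and all crosses containing two earlier points. Two points at distance at least two lie in at most two common crosses, so after $j$ choices at most $j^2$ crosses are excluded. We obtain a set $F\subseteq E$ of $L$ points, no three of which lie in one cross.

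Let $\mathbf a,\mathbf b$ be independent uniform points of $F$, and let $t$ be their distance. For every $S$, Lemma 2.3(i) and (4) divide $F$ into fewer than $m$ classes, each consisting of points that agree on $S$ or of points that agree on $S^c$. Hence $\mathbf a$ and $\mathbf b$ agree on $S$ or on $S^c$ with probability at least $1/m$. For fixed $\mathbf a,\mathbf b$ and uniformly random $S$, that event has probability at most $2^{1-t}$. Therefore

$$\frac1m\le\Pr(t\le r)+2^{-r},\qquad\text{so}\qquad\Pr(t\le r)\ge\frac1{2m}.$$

Consequently there are $\mathbf a\in F$ and $s\le r$ such that at least $r!\,(2m)^r$ points of $F$ lie at distance exactly $s$ from $\mathbf a$. In particular $s\ge1$.

Encode each such point $\mathbf b$ by the set $\{(k,b_k):b_k\ne a_k\}$. By Lemma 2.3(ii), $2m$ of these sets form a sunflower. Its petals have a common size. This size is not one, for otherwise all $2m$ points would lie in the cross centered at the index encoded by the kernel. So every petal involves at least two different modes.

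A uniformly random $S$ splits the modes of a given petal with probability at least $1/2$. Thus some $S$ splits at least $m$ petals. The petals are disjoint, so the corresponding points have distinct restrictions to $S$ and distinct restrictions to $S^c$. This contradicts (4). □

We turn to real tensors. For $n\ge2$ and $j\in[n]$, let

$$\mathbf B_j=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(j-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes\mathbf I_2^{\otimes(n-j)},\qquad \mathbf B(\mathbf x)=\sum_jx_j\mathbf B_j\quad(\mathbf x\in\mathbb R^n).$$

These matrices are symmetric, and $\mathbf B(\mathbf x)\mathbf B(\mathbf y)+\mathbf B(\mathbf y)\mathbf B(\mathbf x)=2\langle\mathbf x,\mathbf y\rangle\mathbf I$. Call $\mathbf B(\mathbf x)$ a *unit factor* if $\|\mathbf x\|_2=1$. Unit factors are orthogonal matrices with square $\mathbf I$. The next lemma is a form of the Cartan–Dieudonné theorem.

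**Lemma 3.2.** *Every product of unit factors equals, up to sign, a product of at most $n$ unit factors.*

*Proof.* First consider three unit vectors in a plane with orthonormal basis $\mathbf p,\mathbf q$. Any product of three matrices from $\{\mathbf B(\mathbf p),\mathbf B(\mathbf q)\}$ is $\pm\mathbf B(\mathbf p)$ or $\pm\mathbf B(\mathbf q)$. So the product of the three unit factors has the form $\mathbf B(\mathbf z)$. It is orthogonal, and hence is a unit factor.

We claim that if $\mathbf x_1,\dots,\mathbf x_{k+1}$ are unit vectors and $\mathbf x_{k+1}\in\operatorname{span}(\mathbf x_1,\dots,\mathbf x_k)$, then $\mathbf B(\mathbf x_1)\cdots\mathbf B(\mathbf x_{k+1})$ is, up to sign, a product of $k-1$ unit factors. This is clear for $k=1$. For $k\ge2$, choose a unit vector $\mathbf u\in\operatorname{span}(\mathbf x_1,\dots,\mathbf x_{k-1})$ with $\mathbf x_{k+1}\in\operatorname{span}(\mathbf u,\mathbf x_k)$. The product equals

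$$\big[\mathbf B(\mathbf x_1)\cdots\mathbf B(\mathbf x_{k-1})\mathbf B(\mathbf u)\big]\big[\mathbf B(\mathbf u)\mathbf B(\mathbf x_k)\mathbf B(\mathbf x_{k+1})\big].$$

By induction the first bracket reduces to $k-2$ factors, and the second reduces to one. This proves the claim.

Any $n+1$ vectors in $\mathbb R^n$ are dependent, so any product of more than $n$ factors can be shortened. □

**Theorem 3.4.** *Let $n=\max_kn_k$. For every order $d$,*

$$\phi_{\mathbb R}(n_1,\dots,n_d)^2\le\frac{16n^2\ln(7n)}{P}.$$

*In particular, $\gamma_{\mathbb R}(n,d)\le4\sqrt{\mu\ln(7\mu)}$, where $\mu=\min\{n,d\}$.*

*Proof.* Let $\mathbf G$ be a $2^n\times2^n$ matrix with independent standard real Gaussian entries. For $r\ge0$, define a random $r$-linear form on $\mathbb R^n$ by

$$\mathcal G_r(\mathbf x_1,\dots,\mathbf x_r)=2^{-n/2}\langle\mathbf G,\mathbf B(\mathbf x_1)\cdots\mathbf B(\mathbf x_r)\rangle .$$

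For $r=0$ this is a scalar, and its spectral norm means its absolute value. A product of unit factors is orthogonal, so the value at every tuple of unit vectors is a standard Gaussian variable.

Let $\mathcal T$ be the restriction of $\mathcal G_d$ to $\mathbb R^{n_1}\times\cdots\times\mathbb R^{n_d}$. Then $\mathbb E\|\mathcal T\|_F^2=P$, and Lemma 3.2 gives

$$\|\mathcal T\|_\sigma\le\max_{0\le r\le n}\|\mathcal G_r\|_\sigma .$$

By Lemma 2.2(i), the right side is at most twice the largest modulus among at most

$$\sum_{r=0}^n(1+4n)^{nr}\le2(1+4n)^{n^2}$$

standard Gaussian variables. Lemma 2.2(ii) yields

$$\mathbb E\|\mathcal T\|_\sigma^2\le16\ln\big(2\sqrt2\,(1+4n)^{n^2}\big)\le16n^2\ln(7n).$$

Since $\mathcal T\ne0$ almost surely, some realization has the required ratio. The last assertion follows from this bound when $n\le d$, and from (3) when $d<n$. □

Although the real loss is bounded in $d$, it does not disappear in large dimensions. The following is a stable version of Hurwitz's theorem on composition formulas.

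**Theorem 3.5.** *For all $n\ge2$ and $d\ge3$,*

$$\gamma_{\mathbb R}(n,d)^2\ge\Big(\frac{49}{50}+\frac2n\Big)^{-1}. \tag{5}$$

*Consequently there is an absolute constant $c>0$ such that $\gamma_{\mathbb R}(n,d)\ge1+c$ for all $d\ge3$ and $n\notin\{1,2,4,8\}$.*

*Proof.* Partitioning into $n^{d-3}$ subtensors of order three and using the first inequality of (1) gives $\gamma_{\mathbb R}(n,d)\ge\gamma_{\mathbb R}(n,3)$. So let $d=3$, and write

$$\|\mathcal T\|_\sigma=1,\qquad\|\mathcal T\|_F^2=(1-\varepsilon)n^2,\qquad\eta=\varepsilon+2/n,$$

where $0\le\varepsilon\le1$. To prove (5), we show that $\eta\ge1/50$.

Let $\mathbf A_1,\dots,\mathbf A_n$ be the matrix slices along one mode, and put $\mathbf A(\mathbf x)=\sum_ix_i\mathbf A_i$. This matrix has operator norm at most $\|\mathbf x\|_2$. Write $\tau=\frac1n\operatorname{tr}$, and let expectations over subscripts be uniform and independent on $[n]$. Put

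$$\mathbf U=\mathbb E_i\mathbf A_i\mathbf A_i^T,\qquad\mathbf V=\mathbb E_i\mathbf A_i^T\mathbf A_i,\qquad\mathbf Z=\big(\tau(\mathbf A_i^T\mathbf A_j)\big)_{i,j},\qquad q=\mathbb E_{i,j}\,\tau(\mathbf A_i^T\mathbf A_j\mathbf A_i^T\mathbf A_j).$$

The matrices $\mathbf U,\mathbf V,\mathbf Z$ are $1/n$ times the Gram matrices of the slices along the three modes. Each lies between $0$ and $\mathbf I$ and has normalized trace $1-\varepsilon$. We choose the slicing mode so that $\tau(\mathbf Z^2)\le\tau(\mathbf U^2)$.

*Step 1: the slices nearly anticommute.* For a standard Gaussian vector $\mathbf g$, the matrix $\mathbf M=\mathbf A(\mathbf g)^T\mathbf A(\mathbf g)$ satisfies $\mathbf M^2\preceq\|\mathbf g\|_2^2\,\mathbf M$. Taking normalized traces and expectations gives

$$\tau(\mathbf U^2)+\tau(\mathbf V^2)+q\le(1+2/n)(1-\varepsilon).$$

Both $\tau(\mathbf U^2)$ and $\tau(\mathbf V^2)$ are at least $(1-\varepsilon)^2$. Hence

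$$\tau(\mathbf U^2)+q\le\eta,\qquad\tau(\mathbf V^2)+q\le\eta,\qquad\tau(\mathbf Z^2)+q\le\eta. \tag{6}$$

Expanding the squares, the first two inequalities say that

$$\frac1n\mathbb E_{i,j}\|\mathbf A_i^T\mathbf A_j+\mathbf A_j^T\mathbf A_i\|_F^2\le2\eta,\qquad\frac1n\mathbb E_{i,j}\|\mathbf A_i\mathbf A_j^T+\mathbf A_j\mathbf A_i^T\|_F^2\le2\eta. \tag{7}$$

*Step 2: a lower bound.* Give the space of matrix-valued functions on $[n]^4$ the inner product $(Q,Q')=\mathbb E\,\tau(Q^TQ')$. Permutations of the four arguments act isometrically on it. Let

$$Q(l,i,j,k)=\mathbf A_l^T\mathbf A_i\mathbf A_j^T\mathbf A_k,\qquad Q^{\rm rev}(l,i,j,k)=Q(k,j,i,l).$$

The slices are contractions, so (7) gives $\|Q+sQ\|\le\sqrt{2\eta}$ for each adjacent transposition $s$. Reversal is a product of six adjacent transpositions. Since six is even, $\|Q-Q^{\rm rev}\|\le6\sqrt{2\eta}$.

For contractions $\mathbf X,\mathbf Y$, the inequality $\tau((\mathbf I-\mathbf X^T\mathbf X)(\mathbf I-\mathbf Y\mathbf Y^T))\ge0$ reads

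$$\|\mathbf X\mathbf Y\|_F^2\ge\|\mathbf X\|_F^2+\|\mathbf Y\|_F^2-n.$$

Using this three times gives $\|Q\|^2\ge1-4\varepsilon$. Therefore

$$(Q,Q^{\rm rev})=\|Q\|^2-\tfrac12\|Q-Q^{\rm rev}\|^2\ge1-4\varepsilon-36\eta\ge1-40\eta. \tag{8}$$

*Step 3: an upper bound.* Put $\mathbf W_{ijk}=\mathbf A_i\mathbf A_j^T\mathbf A_k$, and define three self-adjoint operators on $\mathbb R^{n\times n}$:

$$\Pi(\mathbf X)=\mathbb E_l\langle\mathbf A_l,\mathbf X\rangle\mathbf A_l,\qquad\Theta(\mathbf X)=\mathbb E_l\,\mathbf A_l\mathbf X^T\mathbf A_l,\qquad\Gamma(\mathbf X)=\mathbb E_{i,j,k}\langle\mathbf W_{ijk},\mathbf X\rangle\mathbf W_{ijk}.$$

The operator $\Pi$ has the same nonzero eigenvalues as $\mathbf Z$. So $0\preceq\Pi\preceq I$, and its Hilbert–Schmidt norm satisfies $\|\Pi\|_{HS}^2=n\tau(\mathbf Z^2)$. In the standard basis, the entries of $\Theta$ are a permutation of those of $\Pi$. Also $\operatorname{tr}(\Pi\Theta)=nq$. By (6),

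$$\|\Theta+\Pi\|_{HS}^2=2n\big(\tau(\mathbf Z^2)+q\big)\le2n\eta.$$

Next, $\Gamma\succeq0$ and $\operatorname{tr}\Gamma\le n$. Since $\Pi\preceq I$,

$$\langle\mathbf X,\Gamma(\mathbf X)\rangle=\mathbb E_{j,k}\mathbb E_i\langle\mathbf X\mathbf A_k^T\mathbf A_j,\mathbf A_i\rangle^2\le\mathbb E_{j,k}\|\mathbf X\mathbf A_k^T\mathbf A_j\|_F^2\le\|\mathbf X\|_F^2 .$$

Thus $\Gamma\preceq I$ and $\|\Gamma\|_{HS}^2\le n$. Using $\operatorname{tr}(\Gamma\Pi)\ge0$, we obtain

$$(Q,Q^{\rm rev})=\mathbb E\,\tau(\mathbf W_{ijk}^T\mathbf A_l\mathbf W_{ijk}^T\mathbf A_l)=\frac1n\operatorname{tr}(\Gamma\Theta)\le\frac1n\operatorname{tr}\big(\Gamma(\Theta+\Pi)\big)\le\sqrt{2\eta}. \tag{9}$$

By (8) and (9), $1\le40\eta+\sqrt{2\eta}$. The right side is increasing and equals one at $\eta=1/50$. This proves (5).

For $n\ge200$, (5) gives $\gamma_{\mathbb R}(n,d)^2\ge100/99$. For each of the finitely many smaller $n\notin\{1,2,4,8\}$ we have $\gamma_{\mathbb R}(n,3)>1$. Indeed, the minimum in Definition 1.2 is attained, and $\varepsilon=0$ would give $\mathbf Z=\mathbf I$. Then $\mathbf A(\mathbf x)$ would be orthogonal for every unit vector $\mathbf x$, which by Hurwitz's theorem [16] requires $n\in\{1,2,4,8\}$. This proves the last assertion. □

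We close the section with two examples.

**Example 3.1.** Let $\mathcal T\in\mathbb C^{2\times\cdots\times2}$ have order $7$. A partition into fibers has $64$ pieces and gives $\|\mathcal T\|_\sigma\ge\|\mathcal T\|_F/8$. The crosses centered at the words of the Hamming code form a partition with $16$ pieces. Since $c_7<2.55$, Theorem 3.1 gives

$$\|\mathcal T\|_\sigma\ge\|\mathcal T\|_F/\sqrt{41},\qquad\|\mathcal T\|_\star\le\sqrt{41}\,\|\mathcal T\|_F .$$

The limiting constant $e$ in Lemma 3.1 cannot be lowered. Let $\mathcal W\in\mathbb C^{2\times\cdots\times2}$ have entry one at the $d$ indices with exactly one coordinate equal to $2$, and zero elsewhere. It is supported on a cross and has $\|\mathcal W\|_F^2=d$, while $\|\mathcal W\|_\sigma^2=d(1-1/d)^{d-1}$ [15]. The quotient tends to $e$.

**Example 3.2.** Lemma 3.1 fails over $\mathbb R$ for any constant independent of $d$. Define $\mathcal T\in\mathbb R^{2\times\cdots\times2}$ by

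$$\mathcal T(\mathbf x_1,\dots,\mathbf x_d)=\operatorname{Re}\prod_{k=1}^d(x_{k,1}+\mathrm i\,x_{k,2}).$$

Its real spectral norm is one. The cross centered at $(2,1,\dots,1)$ contains $d$ entries equal to $\pm1$, so its squared Frobenius norm is $d$. Moreover $\|\mathcal T\|_F^2=2^{d-1}$, so $\gamma_{\mathbb R}(2,d)=1$ for every $d$. In contrast, Theorem 3.2 gives $\gamma_{\mathbb C}(2,d)\ge\sqrt{(d+1)/(2e)}$.

## 4 Conclusions

For complex tensors, replacing fibers by crosses improves the worst-case partition bounds on the spectral and nuclear norms by a factor of order $\sqrt d$ in the cubical format. The resulting bounds are optimal in every format up to a factor $O(\sqrt{\ln d})$. For real cubical tensors, the possible improvement is $O(\sqrt{n\ln n})$ whatever the order, and a constant-factor improvement holds for $d\ge3$ outside the four Hurwitz dimensions.

Two questions remain open. The first is whether the factor $\ln d$ in (2) is necessary. Theorem 3.3 shows that pieces with bounded $\kappa(E)$ have only $O(N)$ entries, so they cannot supply it. The second is whether $\gamma_{\mathbb R}(n,d)$ grows like $\sqrt{\min\{n,d\}}$, up to logarithmic factors, as the upper bound of Theorem 3.4 suggests.

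## References

[1] Li Z., Bounds on the spectral norm and the nuclear norm of a tensor based on tensor partitions, SIAM J. Matrix Anal. Appl., 2016, 37, 1440-1452

[2] Chen B., Li Z., On the tensor spectral p-norm and its dual norm via partitions, Comput. Optim. Appl., 2020, 75, 609-628

[3] Kong X., A concise proof to the spectral and nuclear norm bounds through tensor partitions, Open Math., 2019, 17, doi:10.1515/math-2019-0028

[4] Cobos F., Kühn T., Peetre J., On $G_p$-classes of trilinear forms, J. London Math. Soc., 1999, 59, 1003-1022

[5] Qi L., The best rank-one approximation ratio of a tensor space, SIAM J. Matrix Anal. Appl., 2011, 32, 430-442

[6] Kong X., Meng D., The bounds for the best rank-1 approximation ratio of a finite dimensional tensor space, Pac. J. Optim., 2015, 11, 323-337

[7] Li Z., Nakatsukasa Y., Soma T., Uschmajew A., On orthogonal tensors and best rank-one approximation ratio, SIAM J. Matrix Anal. Appl., 2018, 39, 400-425

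[8] Agrachev A., Kozhasov K., Uschmajew A., Chebyshev polynomials and best rank-one approximation ratio, SIAM J. Matrix Anal. Appl., 2020, 41, 308-331

[9] Kozhasov K., Tonelli-Cueto J., Probabilistic bounds on best rank-one approximation ratio, Linear Multilinear Algebra, 2024, 72

[10] Gross D., Flammia S. T., Eisert J., Most quantum states are too entangled to be useful as computational resources, Phys. Rev. Lett., 2009, 102, 190501

[11] Tomioka R., Suzuki T., Spectral norm of random tensors, arXiv:1407.1870, 2014

[12] Aubrun G., Szarek S. J., Alice and Bob Meet Banach, American Mathematical Society, Providence, 2017

[13] Hildebrand R., Entangled states close to the maximally mixed state, Phys. Rev. A, 2007, 75, 062330

[14] Erdős P., Rado R., Intersection theorems for systems of sets, J. London Math. Soc., 1960, 35, 85-90

[15] Wei T.-C., Goldbart P. M., Geometric measure of entanglement and applications to bipartite and multipartite quantum states, Phys. Rev. A, 2003, 68, 042307

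[16] Hurwitz A., Über die Composition der quadratischen Formen von beliebig vielen Variablen, Nachr. Ges. Wiss. Göttingen, 1898, 309-316
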